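# Generic Posterior Inconsistency of the Conjugate Location-Scale Dirichlet Mixture in Density Deconvolution with Normal Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A Dirichlet process mixture of Normals in which every component has its own mean and variance is a standard prior for a density observed with measurement error. We show that it is inconsistent when the errors are Normal with known variance and the base measure is the conjugate Normal-inverse-gamma. Consider a true density in a certain dense $G_\delta$ subset of a complete metric space of smooth sub-Gaussian densities. Along a sequence of sample sizes, the $L_1$ errors of the posterior and of the posterior mean tend to their largest possible value $2$, and the $L_p$ errors diverge for all $p>1$. Inconsistency also occurs at strongly log-concave densities arbitrarily close to the standard Normal.

The result extends to supersmooth errors of order $\beta\in(1,2]$ with a finite fractional moment, and to base measures that penalize a scale $h$ by at most $\exp\{-C(h^{-\kappa}+h^2)\}$, provided $\kappa<2\beta-1$. For Normal errors the exponent $3$ is sharp: on a class of densities where $\kappa<3$ fails generically, an inverse-gamma prior on $h^\kappa$ with $\kappa>3$ is $L_1$ consistent everywhere. The main tool is an anti-concentration inequality for Dirichlet weights that holds for every base measure.

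**Some Key Words**: Density deconvolution, Dirichlet process, Location-scale mixtures, Posterior inconsistency, Supersmooth errors.

**Short Title**: Inconsistency in Bayesian Deconvolution

## 1 Introduction

Suppose that we want the density $f_X$ of a variable $X$ but can only record
$$W_i=X_i+U_i,\qquad i=1,\dots,n,$$
where all variables are independent and the errors $U_i$ have a known density $\psi$. A prior $\Pi$ on $f_X$ and the likelihood $\prod_i(f_X\star\psi)(W_i)$ give a posterior $\Pi(\cdot\mid \mathbf W_{1:n})$. We ask whether this posterior approaches the true density $f_{0X}$.

The frequentist benchmark is classical. If the characteristic function of the errors decays like $\exp(-c|t|^\beta)$, deconvoluting kernel estimators recover a density of smoothness $\eta$ at the minimax rate $(\log n)^{-\eta/\beta}$ (Carroll and Hall, 1988; Fan, 1991).

Bayesian implementations commonly model $f_X$ as a mixture of Normals with a separate mean and variance for each component. The usual priors are those of Escobar and West (1995) and Richardson and Green (1997). Sarkar et al. (2014) use a prior of the first kind for deconvolution. Without measurement error, such Dirichlet mixtures are consistent under mild conditions (Tokdar, 2006).

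Sarkar et al. (2013) asked whether a mixture prior that works for density estimation still works under supersmooth errors. For mixtures with one common bandwidth they state the minimax rate in $L_p$, $2\le p\le\infty$. Their Theorem 2 requires every density in the sieve to have a small kernel smoothing bias. Their sieve, however, is the whole support of the prior, on which this bias is unbounded. Their argument therefore does not control the posterior at frequencies that the data cannot see.

Later theory includes $L_2$ rates for common bandwidth mixtures (Donnet et al., 2018) and results on mixing distributions in weak metrics (Nguyen, 2013; Gao and van der Vaart, 2016; Rousseau and Scricciolo, 2023). See also Ascolani (2026) and Bariletto et al. (2026). We know of no result that decides whether location-scale mixtures recover the density itself under Normal errors.

We show that the standard ones do not. The failure concerns the density, unlike the inconsistency for the number of components found by Miller and Harrison (2013). It affects the posterior mean, it survives the usual hyperpriors, and it needs no zeros, edges or heavy tails in $f_{0X}$.

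The cause is that the posterior is very good at recognizing finite mixtures. Take Normal errors, let $K$ be a large multiple of $(\log n)^{1/2}$, and ignore powers of $\log K$.

- A comb of about $K$ narrow Normal components, together with one wide component, cannot be distinguished from a certain smooth density, which we call its twin.
- Under the conjugate prior, a neighborhood of the comb has probability at least $\exp(-K^3)$.
- All mixtures that fit the data and do not resemble the comb have total probability at most $\exp(-K^4)$.

So when the data come from the twin, the posterior reports the comb. Twins are dense, and a category argument produces a single true density that is mistaken for a comb infinitely often.

The third point is the main new ingredient. Its proof uses the zero counting method of Kalai et al. (2010) and the maximal volume principle of Goreinov and Tyrtyshnikov (2001). Nearly indistinguishable combs of Normals appear in Moitra and Valiant (2010). The use of Baire category for Bayesian inconsistency goes back to Freedman (1965).

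Section 3 states the main results and Section 4 a general posterior bound. Section 5 contains the auxiliary results, which are combined in Section 6. Section 7 returns to the common bandwidth model and proves a rate for it under additional assumptions. Section 8 is a discussion, and the Appendix proves the bound of Section 4.

## 2 Notations

$N_{\mu,h}$ is the Normal density with mean $\mu$ and standard deviation $h$, and $N_h=N_{0,h}$. The variable $Z$ is standard Normal. The Fourier transform is $\phi_u(t)=\int e^{itx}u(x)\,dx$, and $\star$ denotes convolution.

$P_f$ and $E_f$ refer to $\mathbf W_{1:n}$ when $X$ has density $f$. Thus $\|P_f-P_g\|_{TV}\le n\|(f-g)\star\psi\|_1/2$. The posterior mean of $f_X$ is $\bar f_n$, and $|A|$ is the Lebesgue measure of $A\subset\mathbb R$.

We write $\ell=\log n$ throughout. Positive constants $c$ and $C$ may change from line to line.

## 3 Main Results

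The prior is the law of $f_X=\sum_j\pi_jN_{\mu_j,h_j}$. Given a base measure $P_0$, the pairs $(\mu_j,h_j)$ are drawn independently from $P_0$. The weights are independent of $P_0$ and of these pairs.

**Conditions 1.**

1. The weights are of one of the following types.
   - *Dirichlet process.* Here $\pi_j=S_j\prod_{i<j}(1-S_i)$, where given $\alpha$ the $S_i$ are independent $\mathrm{Beta}(1,\alpha)$. The parameter $\alpha$ is fixed or random, with $E(e^{c\alpha}+\alpha^{-c})<\infty$ for some $c>0$.
   - *Mixture of finite mixtures.* Given $k$, the weights are $\mathrm{Dirichlet}(a,\dots,a)$ on $k$ components, with $a>0$ fixed. Moreover $Ee^{ck}<\infty$ and $\Pr(k=m)\ge(m+1)^{-Cm}$ for all $m\ge 1$.
2. $P_0$ is fixed or random. For some $\kappa>0$, with positive probability it has a density $p_0$ such that, for every $R$ and some finite $C_R$,
$$p_0(\mu,h)\ge\exp\{-C_R(h^{-\kappa}+h^2)\},\qquad |\mu|\le R,\ h>0 .$$

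The conjugate Normal-inverse-gamma base measure satisfies this with $\kappa=2$. So does a Normal prior on $\mu$ with an independent inverse-gamma prior on $h^2$. If the independent prior on $h$ is half-Cauchy, gamma or lognormal, every $\kappa>0$ works. Arbitrary proper hyperpriors on the parameters of these base measures are allowed, as is a gamma prior on $\alpha$.

**Conditions 2.** For some $\beta\in(1,2]$ and $c,C>0$, we have $|\phi_\psi(t)|\le Ce^{-c|t|^\beta}$ and $E|U|^c<\infty$.

This covers Normal errors, with $\beta=2$, and stable errors of index $\beta>1$.

Let $\mathcal D$ be the set of probability densities $\rho=qN_1$ for which $q\in C^\infty(\mathbb R)$ and $q$ and all its derivatives vanish at infinity. The seminorms $\|q^{(i)}\|_\infty$, $i\ge0$, make $\mathcal D$ a complete metric space. We consider true densities
$$f_{0X}=(1-\lambda)b+\lambda\rho,\qquad\rho\in\mathcal D. \tag{1}$$
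Here $\lambda\in(0,1]$ is fixed. The fixed *background* $b$ is either a finite mixture of Normals or the density $b_*\propto\sum_{i\ge0}e^{-2^i}N_{2^{i/2}}$, which has exponential tails. The main case is $\lambda=1$, where $f_{0X}=\rho$.

**Theorem 1.** *Assume Conditions 1 and 2 with $\kappa<2\beta-1$, and fix $\lambda$ and $b$. For every $\rho$ in a dense $G_\delta$ subset of $\mathcal D$, there are integers $n_j\ge j$ and nonrandom sets $A_j$ with $|A_j|<1/j$ such that*
$$E_{f_{0X}}\Pi\Big(\int_{A_j}f_X>\lambda-\frac1j\ \Big|\ \mathbf W_{1:n}\Big)>1-\frac1j\qquad\text{for all } n_j\le n\le n_j^{\,j}. \tag{2}$$
*Along these sample sizes, if $f$ is either a posterior draw or the posterior mean, then*
$$\|f-f_{0X}\|_1\ge2\lambda-o_P(1),\qquad \|f-f_{0X}\|_p\to\infty\ \text{ in probability for } 1<p\le\infty. \tag{3}$$
*Moreover, for every nonempty open $O\subset\mathcal D$,*
$$\liminf_{n\to\infty}\ \sup_{\rho\in O}E_{f_{0X}}\|\bar f_n-f_{0X}\|_1\ge2\lambda. \tag{4}$$

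By (2), the posterior keeps its mass on the same small set while the sample size is raised to an arbitrarily high power. By (4), the worst case failure occurs at every large $n$.

**Corollary 1.** *Under the assumptions of Theorem 1, for every $\epsilon\in(0,1)$ there is a positive $C^\infty$ density with $\|f_{0X}-N_1\|_\infty<\epsilon$ and $\|(\log f_{0X})''+1\|_\infty<\epsilon$ for which (2) and (3) hold with $\lambda=1-\epsilon$.*

For Normal errors Theorem 1 requires $\kappa<3$. This exponent cannot be increased.

**Theorem 2.** *Let $\psi=N_\sigma$, and take a Dirichlet process with fixed $\alpha$. Under $P_0$, let $\mu$ be Normal and let $h^\kappa$ be independent inverse-gamma. Let $b=N_2$ and $\lambda<1$ in (1). If $\kappa>3$, then for every $\rho\in\mathcal D$ and $\epsilon>0$,*
$$E_{f_{0X}}\Pi(\|f_X-f_{0X}\|_1>\epsilon\mid\mathbf W_{1:n})\to0 .$$

For $\kappa<3$, Theorem 1 applies to this same family of priors and this same class of densities.

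## 4 Sufficient Conditions for Posterior Concentration

All posterior statements below follow from one inequality. It combines a comparison argument of Le Cam (1973) with a test based on the empirical characteristic function. For $\tau>0$ put
$$d_\tau(f,g)^2=\frac1{2\tau}\int_{-\tau}^{\tau}|\phi_\psi(t)|^2\,|\phi_f(t)-\phi_g(t)|^2\,dt .$$

**Theorem 3.** *For any prior, any density $f_0$, any events $A$ and $B$ with $\Pi(B)>0$, and any $\epsilon\ge4n^{-1/2}$,*
$$E_{f_0}\Pi(A\mid\mathbf W_{1:n})\le\sup_{f\in B}\|P_f-P_{f_0}\|_{TV}+\frac{\Pi(A\cap\{d_\tau(f_X,f_0)\le\epsilon\})+2e^{-n\epsilon^2/32}}{\Pi(B)} .$$

## 5 Auxiliary Results

In Sections 5.1 to 5.3 the error density is arbitrary. Fix $t_0\in(0,1]$ such that $|\phi_\psi|\ge1/2$ on $[-t_0,t_0]$. For real integrable $u$ define
$$\|u\|_*^2=\frac1{2t_0}\int_{-t_0}^{t_0}|\phi_u|^2,\qquad\|u\|_{(n)}=\int_{-\ell}^{\ell}|u\star N_{1/\ell}| .$$
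Both seminorms are at most $\|u\|_1$. The first comes from a real inner product and sees only low frequencies. The second sees details of width $1/\log n$.

Let $\mathcal G_m$ be the set of real linear combinations of at most $m$ Normal densities, and put $J=\lfloor\ell/(\log\ell)^2\rfloor$.

### 5.1 An Inversion Inequality for Short Mixtures

**Lemma 1.** *For all large $n$ and all $u\in\mathcal G_{2J}$,*
$$\|u\|_{(n)}\le\ell^{-3}\|u\|_1+n^{1/20}\|u\|_* .$$

**Proof.** Kalai et al. (2010) show that a nonzero combination of $m$ Normal densities with distinct variances has at most $2m-2$ real zeros. Strict sign alternations persist under small changes of the variances. Hence every member of $\mathcal G_m$ changes sign at most $2m-2$ times.

Take $m=2J$, and let $z_1,z_2,\dots$ be the points where $v=u\star N_{1/\ell}\in\mathcal G_m$ changes sign. With $\omega=t_0/(2m\ell)$, set
$$Q(x)=\pm\Big(\frac{\sin\omega x}{\omega x}\Big)^{2m}\prod_i\frac{x-z_i}{1+|z_i|},$$
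choosing the sign so that $Qv\ge0$.

Each factor of the product is at most $1+|x|$ in modulus, and $|\sin(\omega x)/(\omega x)|\le2/\{\omega(1+|x|)\}$. Thus $|Q(x)|\le(2/\omega)^{2m}(1+|x|)^{-2}$. The function $Q$ is entire of exponential type $2m\omega\le t_0$, so $\phi_Q$ vanishes outside $[-t_0,t_0]$ by the Paley-Wiener theorem. Parseval's identity and the Cauchy-Schwarz inequality give
$$\int|Q||v|=\int Qv\le\|Q\|_2\|v\|_*\le(2/\omega)^{2m}\|u\|_* . \tag{5}$$

The points within $\ell^{-5}$ of some $z_i$ form a set of measure at most $4m\ell^{-5}$. Since $\|v\|_\infty\le\ell\|u\|_1$, this set contributes at most $\ell^{-3}\|u\|_1$ to $\|u\|_{(n)}$.

At every other $x\in[-\ell,\ell]$ we have $\sin(\omega x)/(\omega x)\ge1/2$ and $1+|z_i|\le1+\ell+|x-z_i|\le2\ell^6|x-z_i|$. So $|Q(x)|\ge(4\ell^6)^{-2m}$ there. By (5), these points contribute at most $(8\ell^6/\omega)^{2m}\|u\|_*$. The factor is $\exp\{O(J\log\ell)\}=n^{o(1)}$. ∎

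### 5.2 Anti-Concentration of the Prior

Lemma 1 does not apply directly to a draw from the prior, which may have too many components. The next lemma separates two cases. If many components are linearly independent at low frequencies, the random weights are very unlikely to hit a given target. If few are, the draw can be split into pieces to which Lemma 1 applies.

**Lemma 2.** *Assume Condition 1.1, and let $P_0$ be arbitrary. There is $c_0>0$ such that, for all large $n$ and every probability density $g\in\mathcal G_J$,*
$$\Pi\big(\|f_X-g\|_*\le n^{-1/3},\ \|f_X-g\|_{(n)}>1/\ell\big)\le n^{-c_0J}.$$

**Proof.** Call the event $\mathcal A$. For a mixture of finite mixtures put $\alpha=ak$, and for a Dirichlet process put $a=0$. Condition on the hyperparameters, and suppose first that $\alpha\le\ell^2$.

Up to relabeling, $\pi_j=\gamma_j/G$ with $G=\sum_j\gamma_j$. In the finite case the $\gamma_j$ are independent $\mathrm{Gamma}(a,1)$. In the Dirichlet process case they are the points of a Poisson process with intensity $\alpha\gamma^{-1}e^{-\gamma}$ (Ferguson, 1973). In both cases $G\sim\mathrm{Gamma}(\alpha,1)$ is independent of $f_X$, and the mean measure of the $\gamma_j$ has density $\alpha\gamma^{a-1}e^{-\gamma}/\Gamma(1+a)\le\alpha/\gamma$.

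Let $\delta=n^{-1/10}$, $I=\{j:\gamma_j\ge\delta\}$ and $G_0=\sum_{j\notin I}\gamma_j$. The set $I$ is finite, and we label its members in random order. We have
$$Ee^{G_0/\delta}\le\exp\Big\{\alpha\int_0^\delta(e^{\gamma/\delta}-1)\frac{d\gamma}\gamma\Big\}\le e^{2\alpha},\qquad\text{so}\qquad\Pr(G_0>\delta\ell^3)\le n^{-J/8}. \tag{6}$$

Now condition also on $I$, on the $\gamma_j$ with $j\notin I$, and on all $(\mu_j,h_j)$. The $\gamma_j$ with $j\in I$ are then independent, with density proportional to $\gamma^{a-1}e^{-\gamma}$ on $[\delta,\infty)$. By Jensen's inequality $\int_\gamma^\infty y^{a-1}e^{-y}dy\ge\gamma^ae^{-\gamma}/(1+\gamma)$. This density is therefore at most $2/\delta$.

Put $e_j=N_{\mu_j,h_j}-g$. For $S\subset I$, let $V(S)$ be the volume of the parallelepiped spanned by $(e_j)_{j\in S}$ in the inner product of $\|\cdot\|_*$, with $V(\emptyset)=1$. Choose $S$ to maximize $V(S)\delta^{-\#S}$, breaking ties by a fixed rule. Then $V(S)\ge\delta^{\#S}$, and $S$ is determined by the conditioning variables.

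**Case $\#S\ge J$.** On $\mathcal A\cap\{G\le\ell^3\}$ we have $\|\sum_j\gamma_je_j\|_*\le\ell^3n^{-1/3}$. Fix the $\gamma_j$ with $j\notin S$ and project onto the span of $(e_j)_{j\in S}$. This confines $(\gamma_j)_{j\in S}$ to a set of Lebesgue measure at most $(2\ell^3n^{-1/3})^{\#S}/V(S)$. The conditional probability of that set is at most
$$(4\ell^3n^{-1/3}\delta^{-2})^{\#S}\le n^{-J/8}. \tag{7}$$

**Case $\#S<J$.** For $j\in I$ write $e_j=\sum_{i\in S}c_{ji}e_i+u_j$, with $u_j$ orthogonal to the span. For $j\notin S$, maximality gives
$$\|u_j\|_*=\frac{V(S\cup\{j\})}{V(S)}\le\delta,\qquad|c_{ji}|\le\frac{V((S\setminus\{i\})\cup\{j\})}{V(S)}\le1 .$$
The second bound uses Cramer's rule and the fact that orthogonal projection does not increase volume. For $j\in S$ the bounds $\|u_j\|_*\le\delta$ and $|c_{ji}|\le1$ are trivial. Decompose
$$f_X-g=\sum_{j\in I}\pi_ju_j+v+w,\qquad v=\sum_{j\in I}\pi_j\sum_{i\in S}c_{ji}e_i,\qquad w=\sum_{j\notin I}\pi_je_j .$$
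The function $v$ and each $u_j$ belong to $\mathcal G_{2J}$ and have $L_1$ norm at most $2J$.

Suppose that $G\ge1$, $G_0\le\delta\ell^3$ and $\|f_X-g\|_*\le n^{-1/3}$. Then $\|w\|_1\le2\delta\ell^3$ and $\|v\|_*\le n^{-1/3}+\delta+2\delta\ell^3$. Applying Lemma 1 to $v$ and to each $u_j$ separately gives
$$\|f_X-g\|_{(n)}\le4J\ell^{-3}+n^{1/20}(n^{-1/3}+2\delta+2\delta\ell^3)+2\delta\ell^3\le1/\ell .$$
So $\mathcal A$ does not occur.

By (6) and (7), $\Pr(\mathcal A,\ 1\le G\le\ell^3)\le2n^{-J/8}$. The event $\{1\le G\le\ell^3\}$ is independent of $\mathcal A$ and has probability at least $c\min(\alpha,1)$. Hence $\Pr(\mathcal A)\le Cn^{-J/8}/\min(\alpha,1)$.

An upper bound on a probability remains valid when raised to a power $c\le1$. Averaging over the hyperparameters with Condition 1.1 therefore gives $\Pi(\mathcal A)\le Cn^{-cJ/8}+\Pr(\alpha>\ell^2)$. The last term is at most $Ce^{-c\ell^2}$. ∎

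### 5.3 Recovery of Finite Mixtures

**Lemma 3.** *Assume Condition 1.1. Let $g=\sum_{i=1}^mp_iN_{x_i,s_i}$ be a probability mixture with $m\le n/5$. Put $V_i=[x_i,x_i+n^{-3}s_i]\times[s_i,s_i+n^{-3}s_i]$. Then*
$$\Pi(\|f_X-g\|_1\le n^{-2}\mid P_0)\ge n^{-Cm}\prod_{i=1}^mP_0(V_i).$$

**Proof.** We may assume that all $p_i>0$, and we put $p_i=0$ for $i>m$.

For a Dirichlet process, restrict $\alpha$ to a compact subset of $(0,\infty)$ of positive probability. Require $S_i$ to lie within $n^{-3}$ of $p_i/\sum_{j\ge i}p_j$ for each $i\le m$. For a mixture of finite mixtures, require $k=m$ and $\gamma_i\in[p_i,p_i+n^{-3}]$ for each $i$. Either event has probability at least $n^{-Cm}$ and implies $\sum_i|\pi_i-p_i|\le2mn^{-3}$.

Since $\|\partial_\mu N_{\mu,h}\|_1\le1/h$ and $\|\partial_hN_{\mu,h}\|_1\le2/h$, we have $\|N_{\mu,h}-N_{x_i,s_i}\|_1\le3n^{-3}$ on $V_i$. If also $(\mu_i,h_i)\in V_i$ for all $i\le m$, then $\|f_X-g\|_1\le5mn^{-3}$. ∎

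**Theorem 4.** *Assume Conditions 1, let $\psi$ be any error density, and fix $R$. The following holds for all large $n$. Let $g=\sum_{i=1}^mp_iN_{x_i,s_i}$ be a probability mixture with $|x_i|\le R$ and*
$$\sum_{i=1}^m(\ell+s_i^{-\kappa}+s_i^2)\le\ell^2/(\log\ell)^3 . \tag{8}$$
*Then every density $f_0$ with $\|(f_0-g)\star\psi\|_1\le n^{-2}$ satisfies*
$$E_{f_0}\Pi\big(\|f_X-g\|_{(n)}>1/\ell\ \big|\ \mathbf W_{1:n}\big)\le2/n .$$

**Proof.** By (8), $m\le J$. Restrict $P_0$ to an event of positive probability on which Condition 1.2 holds with $C_{R+1}$ bounded. On that event $-\log P_0(V_i)\le C(\ell+s_i^{-\kappa}+s_i^2)$. By Lemma 3, the set $B=\{\|f_X-g\|_1\le n^{-2}\}$ has
$$\Pi(B)\ge\exp\{-C\ell^2/(\log\ell)^3\}=n^{-o(J)}.$$

Apply Theorem 3 at the density $g$, with $\tau=t_0$ and $\epsilon=n^{-1/3}/2$. The inequality $d_{t_0}(f_X,g)\le\epsilon$ implies $\|f_X-g\|_*\le n^{-1/3}$. By Lemma 2, the resulting bound is $1/(2n)+o(1/n)$. Replacing $E_g$ by $E_{f_0}$ adds at most $1/(2n)$. ∎

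### 5.4 Combs and Their Smooth Twins

For $K,v>0$ and $h\ge0$ with $vh^2\le1/2$, define the real even kernel $D_{K,v,h}$ by
$$\phi_{D_{K,v,h}}(t)=e^{h^2t^2/2}\Pr(|t+\sqrt vZ|\le K).$$
This transform is the integral over $y\in[-K,K]$ of $e^{h^2t^2/2}N_{y,\sqrt v}(t)$. As a function of $t$, each integrand is a Gaussian with variance at least $v$ and mass at most $\sqrt2e^{h^2K^2}$. Therefore
$$|D_{K,v,h}(x)|\le K\exp(h^2K^2-vx^2/2). \tag{9}$$

Put $L_K(x)=D_{K,8,0}(x)=e^{-4x^2}\sin(Kx)/(\pi x)$. Then $0\le\phi_{L_K}\le1$, and
$$1-\phi_{L_K}(t)\le2e^{-K^2/64}\ \text{ for }|t|\le K/2,\qquad\phi_{L_K}(t)\le e^{-t^2/64}\ \text{ for }|t|\ge2K. \tag{10}$$

**Lemma 4.** *Under Conditions 2, $\|\psi-\psi\star L_K\|_1\le Ce^{-cK^\beta}$.*

**Proof.** Let $u=\psi-\psi\star L_K$. Fourier inversion and (10) give $\|u\|_\infty\le Ce^{-c_1K^\beta}$ for some $c_1>0$. The moment condition and (9) give $\int_{|x|>y}|u|\le CKy^{-c_2}$ for some $c_2>0$. Take $y=e^{c_1K^\beta/2}$. ∎

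Fix a compactly supported $C^\infty$ probability density $\chi$. For large $K$, let $\chi_K$ be the probability measure with masses proportional to $\chi(i/K)$ at the points $i/K$, $i\in\mathbb Z$. We call its $O(K)$ atoms the teeth. With $s=1/(K\log K)$, define the comb and its twin by
$$c_K=\chi_K\star N_s,\qquad\tilde c_K=c_K\star L_K/\phi_{L_K}(0).$$
Both integrate to one, although $\tilde c_K$ may take negative values.

**Lemma 5.** *Under Conditions 2, $\|(c_K-\tilde c_K)\star\psi\|_1\le Ce^{-cK^\beta}$. Also, for each $i\ge0$,*
$$\sup_xe^{2x^2}|(\tilde c_K-\chi)^{(i)}(x)|\to0\qquad\text{as }K\to\infty .$$

**Proof.** The first claim follows from Lemma 4 and (10).

By Poisson summation,
$$\phi_{\chi_K}(t)=\sum_{m\in\mathbb Z}\phi_\chi(t+2\pi Km)\Big/\sum_{m\in\mathbb Z}\phi_\chi(2\pi Km).$$
Since $\phi_\chi$ decays faster than any power, $\phi_{\chi_K}-\phi_\chi=O(K^{-A})$ on $[-2K,2K]$ for every $A$.

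Let $u=\chi_K\star L_K/\phi_{L_K}(0)-\chi$. Split the inversion integral for $u^{(i)}$ at $|t|=K/2$ and $|t|=2K$, and use (10). This gives $\|u^{(i)}\|_\infty=O(K^{-A})$ for every $A$. Now write
$$\tilde c_K-\chi=u\star N_s+(\chi\star N_s-\chi).$$

The $i$th derivative of the first term is uniformly $O(K^{-A})$. It is also $O(K^{i+1}e^{-3x^2})$, by the explicit form of $L_K$ and the compact support of $\chi$. The $i$th derivative of the second term is uniformly $o(1)$, and is also $O(e^{-3x^2})$. Apply $\min(y,z)\le y^{1/3}z^{2/3}$ to each pair of bounds. ∎

## 6 Proof of the Main Theorems

### 6.1 Proof of Theorem 1 and Corollary 1

Let $\mathcal O_{j,m}$ be the set of $\rho\in\mathcal D$ for which (2) holds with $n_j=m$ and some Borel set $A_j$ with $|A_j|<1/j$. This set is open, because (2) consists of finitely many strict inequalities and $P_{f_{0X}}$ is continuous in $\rho$ in total variation. We prove the following claim.

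*For each $j$ and each nonempty open $O\subset\mathcal D$, the set $O\cap\mathcal O_{j,m}$ is nonempty for all large $m$.*

Smooth truncation shows that compactly supported densities are dense in $\mathcal D$. So $O$ contains $(1-\epsilon)\chi+\epsilon N_{1/2}$ for some $\chi$ as in Section 5.4 and some $0<\epsilon<1/(2j)$.

Take $K=\lceil C_j(\log m)^{1/\beta}\rceil$, with $C_j$ so large that $\|(c_K-\tilde c_K)\star\psi\|_1\le m^{-2j}/2$. Put
$$\rho=(1-\epsilon)\tilde c_K+\epsilon N_{1/2}.$$
Since $N_{1/2}(x)$ is proportional to $e^{-2x^2}$, Lemma 5 shows that $\rho$ is positive and belongs to $O$ for large $m$. Let $f_{0X}$ be given by (1).

If $b$ is a finite mixture, put $b_m=b$. If $b=b_*$, obtain $b_m$ by keeping the terms with $2^i\le3j\log m$ and renormalizing. In both cases $\|b-b_m\|_1\le m^{-2j}/2$ for large $m$. Define the finite mixture
$$g=(1-\lambda)b_m+\lambda\{(1-\epsilon)c_K+\epsilon N_{1/2}\}.$$

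For $m\le n\le m^j$ we have $\|(f_{0X}-g)\star\psi\|_1\le n^{-2}$. The component means of $g$ are bounded uniformly in $m$. The left side of (8) is
$$O\{K\ell+K(K\log K)^\kappa\}=O\{\ell^{1+1/\beta}+\ell^{(1+\kappa)/\beta}(\log\ell)^\kappa\}.$$
Both exponents of $\ell$ are below $2$, since $\beta>1$ and $\kappa<2\beta-1$. Theorem 4 therefore applies to all these $n$ once $m$ is large.

Put $r=1/(K\sqrt{\log K})$. Let $A'$ and $A$ be the sets of points within $r$ and $2r$ of the teeth, respectively. Then $|A|=O(Kr)\to0$, and both $s$ and $1/\ell$ are $o(r)$. Whenever $\|f_X-g\|_{(n)}\le1/\ell$,
$$\int_Af_X\ge\int_{A'}f_X\star N_{1/\ell}-\Pr(|Z|>r\ell)\ge\int_{A'}g\star N_{1/\ell}-o(1)\ge\lambda(1-\epsilon)-o(1).$$
The $o(1)$ terms are nonrandom and uniform over $m\le n\le m^j$. For large $m$ the right side exceeds $\lambda-1/j$, which proves the claim.

Each set $\bigcup_{m\ge j}\mathcal O_{j,m}$ is thus open and dense. By Baire's theorem their intersection over $j$ is a dense $G_\delta$, and (2) holds on it.

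As $f_{0X}$ is bounded, (2) gives $\int_{A_j}(f-f_{0X})\ge\lambda-o_P(1)$, both for a posterior draw and for the posterior mean. For any density $f$,
$$\|f-f_{0X}\|_1\ge2\int_{A_j}(f-f_{0X}),\qquad\|f-f_{0X}\|_p\ge|A_j|^{1/p-1}\int_{A_j}(f-f_{0X}).$$
This proves (3).

For (4), shrink $O$ so that its members are uniformly bounded. The claim with $m=n$ shows that the lower limit is at least $2\lambda-C/j$ for every $j$.

For Corollary 1, take $b=N_1$ and $\lambda=1-\epsilon$, so that $f_{0X}=\{\epsilon+(1-\epsilon)q\}N_1$. The two required inequalities define an open subset of $\mathcal D$. It contains $\rho=N_h$ for $h<1$ close to $1$, so it meets the dense $G_\delta$. ∎

### 6.2 Proof of Theorem 2

Take $K=\lceil C\sqrt\ell\rceil$ with $C$ so large that $\|\psi-\psi\star L_K\|_1\le n^{-2}$. We first construct a set $B$ with
$$\sup_{f\in B}\|P_f-P_{f_{0X}}\|_{TV}\to0,\qquad-\log\Pi(B)=o(K^{1+\kappa}). \tag{11}$$
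We then show that this leaves the posterior too few narrow components to form a comb.

**Step 1: local approximation.** By a smooth partition of unity, write $\lambda\rho=\sum_{j\in\mathbb Z}\rho_j$. Here $\rho_j\ge0$ is supported in $[j-1,j+1]$ and $|\phi_{\rho_j}(t)|\le Ce^{-j^2/3}(1+|t|)^{-10}$. For $|j|\le\sqrt K$ put
$$s_j^2=\frac{j^2+\log K}{200K^2}\le\frac1{100K},\qquad D_j=D_{4K,K,s_j},\qquad u_j=\rho_j\star D_j .$$

By (9), $|D_j(x)|\le4K^2e^{j^2/12-Kx^2/2}$, and hence $\|\phi_{D_j}\|_\infty\le CK^2e^{j^2/12}$. Also $\phi_{D_j}\to1$ uniformly on $|t|\le K^{1/4}$. Splitting the inversion integral there gives the first of the following bounds, and the pointwise bound on $D_j$ gives the second. Uniformly in $j$,
$$\|u_j-\rho_j\|_\infty=o(1)e^{-j^2/4},\qquad|u_j(x)|\le CK^2e^{-K(x-j)^2/8}\ \text{ for }|x-j|\ge2 .$$

For a small constant $\epsilon_0>0$, to be fixed below, set
$$\zeta_j=\epsilon_0e^{-j^2/4}\,1_{[j-3,j+3]}\star N_{1/\sqrt K},\qquad w_j=u_j+\zeta_j .$$
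For large $n$, $w_j\ge0$ on $[j-2,j+2]$.

Start from the measure with mass $w_j(x)/(2K)$ at each $x\in\mathbb Z/(2K)$. Delete its negative atoms and its atoms outside $[j-4,j+4]$, and call the result $\nu_j$. The deleted atoms have total variation $O(e^{-cK})$. The measure $\nu_j$ has $O(K)$ atoms and mass $O(e^{-j^2/4})$.

For $|t|\ge8K$ we have $|\phi_{w_j}(t)|\le Ce^{-t^2/(10K)}$. Poisson summation therefore gives $\phi_{\nu_j}=\phi_{w_j}+O(e^{-cK})$ on $[-2K,2K]$. On the same interval $\phi_{u_j\star N_{s_j}}=\phi_{\rho_j}+O(e^{-2K})$.

With sums over $|j|\le\sqrt K$, define
$$g_0=\sum_j\nu_j\star N_{s_j},\qquad\zeta=\sum_j\zeta_j\star N_{s_j},\qquad r=\lambda\rho+\zeta-g_0 .$$
The omitted pieces $\rho_j$ have total mass $O(e^{-cK})$. The preceding bounds give
$$\sup_{|t|\le2K}|\phi_r(t)|\le Ce^{-cK},\qquad\int e^{x^2/5}|r(x)|\,dx\le C. \tag{12}$$

**Step 2: absorbing the remainder.** Let $s=K^{-3/5}$ and $D=D_{K,8,s}$, so that $D\star N_s=L_K$. By (10) and (12), $\|r\star D\|_\infty\le Ce^{-cK}$. By (9) and (12), $|r\star D(x)|\le CK\exp(K^{4/5}-x^2/6)$. A geometric mean with weights $1/7$ and $6/7$ gives $|r\star D(x)|\le o(1)e^{-x^2/7}$.

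Since $s^2<1/K$, we can write $\zeta=\zeta^\circ\star N_s$ with $0\le\zeta^\circ(x)\le C\epsilon_0e^{-x^2/7}$, where $C$ is absolute. Fix $\epsilon_0$ small, depending only on $\lambda$. For large $n$,
$$F=(1-\lambda)N_{\sqrt{4-s^2}}-\zeta^\circ+r\star D$$
then satisfies $0\le F(x)\le Ce^{-x^2/8}$. Moreover
$$g_0+F\star N_s-f_{0X}=r\star L_K-r .$$
After convolution with $\psi$, this has $L_1$ norm $O(n^{-2})$.

Restrict $F$ to $[-CK,CK]$, losing mass $O(n^{-2})$. Replace it by a positive measure on that interval with at most $M$ atoms and the same moments of order below $M$. Since $\|\psi^{(M)}\|_1\le\sigma^{-M}\sqrt{M!}$, Taylor's formula bounds the $L_1$ change in $F\star\psi$ by $C(CK/\sigma)^M/\sqrt{M!}$. This is $O(n^{-2})$ when $M$ is a large multiple of $K^2$.

After normalizing, we have a finite Normal mixture $g$ with $\|(g-f_{0X})\star\psi\|_1=O(n^{-2})$. Let $B=\{\|f_X-g\|_1\le n^{-2}\}$. By Lemma 3,
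$$-\log\Pi(B)\le CK^2(K^2+K^{3\kappa/5})+CK^{1+\kappa}\sum_j(j^2+\log K)^{-\kappa/2}.$$
For $\kappa>3$ this is $o(K^{1+\kappa})$, which proves (11).

**Step 3: consistency.** Fix $H>0$ and $\delta>0$, and put $m=\lceil K^{2+\kappa}\rceil$. Call a component narrow if $h_j\le H/K$.

The prior probability that $\sum_{j>m}\pi_j>\delta$ is at most $\delta^{-1}\{\alpha/(1+\alpha)\}^m$. The prior probability that at least $\delta K$ of the first $m$ components are narrow is at most $\{me^{-c(K/H)^\kappa}\}^{\delta K}$. Both are $o\{\Pi(B)\}$.

Put $\tau=\sqrt\ell/(2\sigma)$. By Theorem 3, with posterior probability tending to one, neither event occurs and $d_\tau(f_X,f_{0X})\le n^{-1/3}$. Consider such an $f_X$.

Let $Q$ be the Fejér density, with $\phi_Q(t)=(1-|t|/\tau)_+$. Since $|\phi_\psi|\ge n^{-1/8}$ on $[-\tau,\tau]$, we have $\|f_X\star Q-f_{0X}\|_\infty=o(1)$. Both functions are densities, so also $\|f_X\star Q-f_{0X}\|_1=o(1)$.

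For a narrow component, $(N_{h_j}\star Q)(0)\ge c_HK$. As $f_X\star Q$ is bounded, its weight is at most $C_H/K$. For any other component,
$$\|N_{h_j}-N_{h_j}\star Q\|_1\le\int\min(2,K|y|/H)\,Q(y)\,dy\le\omega(H),$$
where $\omega(H)\to0$ as $H\to\infty$, because $K/\tau$ is bounded. Consequently
$$\|f_X-f_{0X}\|_1\le\omega(H)+2C_H\delta+2\delta+o(1).$$
Choose $H$ large and then $\delta$ small. ∎

## 7 Rates with a Common Bandwidth

We return to the model of Sarkar et al. (2013), in which $f_X=F\star N_h$ and $F$ is a Dirichlet process independent of $h$. The next theorem supplies the missing control of the high frequencies. Its assumptions are stronger than theirs, and its rate has an extra power of $\log\log n$. The device of correcting the mixing density follows Kruijer et al. (2010).

Let $\eta>0$, and let $\underline\eta$ be the largest integer strictly below $\eta$. Write $f_0=f_{0X}$. Assume that $f_0>0$ and that, for some $L$, all $x,y$ and all $i\le\underline\eta$,
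$$f_0(x)\le Le^{-|x|/L},\quad|f_0^{(i)}(x)|\le Lf_0(x),\quad|f_0^{(\underline\eta)}(x+y)-f_0^{(\underline\eta)}(x)|\le Lf_0(x)e^{L|y|}|y|^{\eta-\underline\eta}. \tag{13}$$

**Theorem 5.** *Let $\psi=N_\sigma$. Let $F$ be a Dirichlet process with fixed $\alpha$ and a Normal base measure, and let $h^\kappa$ be inverse-gamma with $\kappa>8$. If (13) holds, there is $M$ such that, for $2\le p\le\infty$,*
$$E_{f_0}\Pi\big\{\|f_X-f_0\|_p>M(\log n)^{-\eta/2}(\log\log n)^{2\eta+4}\ \big|\ \mathbf W_{1:n}\big\}\to0 .$$

**Proof.** Rescale so that $\sigma=1$. Put $T=\sqrt\ell$, $\Lambda=\log T$ and $\xi=T^{-\eta}\Lambda^{2\eta+3}$. Define $s$ by $e^{-s^2T^2/2}=\xi$. Then $s^2T^2\sim2\eta\Lambda$, so multiplying $s$ or $T$ by $1+O(1/\Lambda)$ changes $e^{-s^2T^2/2}$ by a bounded factor.

**Step 1: approximation at bandwidth $s$.** Define
$$H(t)=\exp\{\Lambda^2(1-t^2/T^2)+3\Lambda\},\qquad\phi_u(t)=(e^{s^2t^2/2}-1)(1-e^{-H(t)}).$$
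Let $t=x+iy$ with $|y|\le y_0=T/(8\Lambda^2)$. Then $H(x)\le|H(t)|\le2H(x)$. If $|x|\le2T$, then $|\arg H(t)|\le1/2$, so $|e^{-H(t)}|\le e^{-H(x)/2}$. If $|x|>2T$, then $|H(t)|\le1$. In either case
$$|\phi_u(t)|\le Ce^{s^2x^2/2}\min\{1,H(x)\}.$$
Splitting at $x^2=T^2(1+3/\Lambda)$ shows that this bound has integral at most $CT/\xi$.

Shifting the contour gives $|u(z)|\le CT\xi^{-1}e^{-y_0|z|}$. Hence $\int|z|^\eta e^{L|z|}|u(z)|\,dz\le C/\Lambda$. Also $\int u=0$, and each fixed moment of $u$ is $O(s^2)$ by Cauchy's estimate on the unit disc. Taylor's formula and (13) now give $|f_0\star u|\le o(1)f_0$. Thus $F^*=f_0+f_0\star u$ is a probability density bounded by $2f_0$.

We have $(F^*\star N_s-f_0)\star\psi=f_0\star v$, where
$$\phi_v(t)=-e^{-t^2/2}(1-e^{-s^2t^2/2})e^{-H(t)} .$$
For $x^2\le T^2\{1+1/(2\Lambda)\}$ we have $H(x)\ge T^{5/2}$. So the integral of $|\phi_v|$ along the lines $y=\pm(L+2)$ is $o(n^{-1/2})$, and $|v(z)|\le o(n^{-1/2})e^{-(L+2)|z|}$.

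By (13), $f_0(x+z)\le Ce^{(L+1)|z|}f_0(x)$, which also implies $f_0\le Cf_0\star\psi$. Therefore $|f_0\star v|\le o(n^{-1/2})f_0\star\psi$. The chi-squared divergence for one observation is $o(1/n)$, and $\|P_{F^*\star N_s}-P_{f_0}\|_{TV}\to0$.

**Step 2: the posterior bandwidth.** Move the mass of $F^*$ outside $[-C\ell,C\ell]$ to the origin. On each unit interval, match $\lceil\ell\rceil$ moments as in Section 6.2. This gives a measure with $O(\ell^2)$ atoms and changes $F^*\star\psi$ by $O(n^{-2})$ in $L_1$.

An interval of length $n^{-3}$ at any of these atoms has base measure at least $e^{-C\ell^2}$. Use the stick-breaking event of Lemma 3, and require $h\in[s,s+n^{-2}]$. We obtain a set $B$ on which $\|P_f-P_{f_0}\|_{TV}=o(1)$, with
$$\Pi(B)\ge\exp(-b_0s^{-\kappa}-C\ell^4),$$
where $b_0$ is the scale parameter of the inverse-gamma law.

Put $s'=s(1-1/\Lambda)$. Then
$$\Pi(h<s')\le s^{-C}\exp\{-b_0s^{-\kappa}(1+\kappa/\Lambda)\}.$$
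This is $o\{\Pi(B)\}$, because $\ell^4=o(s^{-\kappa}/\Lambda)$ for $\kappa>8$. By Theorem 3 the posterior concentrates on $\{h\ge s',\ d_T(f_X,f_0)\le\ell^\kappa/\sqrt n\}$.

**Step 3: inversion.** On this set $f_X=F'\star N_{s'}$ for a probability measure $F'$. Take a smooth $\vartheta$ with values in $[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. Define $Q$ by $\phi_Q(t)=\vartheta\{\Lambda(|t|/T-1)\}$.

The kernel $Q$ has integral one and vanishing moments, and $|Q(z)|\le C_iT(1+T|z|/\Lambda)^{-i}$ for every $i$. The Taylor remainder of $f_0$ at lag $z$ has $L_p$ norm at most $C|z|^\eta$. Hence
$$\|f_0-f_0\star Q\|_p\le C\Lambda^{1+\eta}T^{-\eta}.$$
Parseval's identity for $p=2$, Fourier inversion for $p=\infty$ and interpolation give
$$\|(f_X-f_0)\star Q\|_p\le CT\ell^\kappa e^{-T^2/(2\Lambda)}=o(\xi).$$

Finally, $f_X-f_X\star Q=F'\star w$, where $\phi_w(t)=e^{-s'^2t^2/2}\{1-\phi_Q(t)\}$. We have $\int|\phi_w|\le CT\xi$ and $\int|\phi_w''|\le C\xi\Lambda^2/T$. So $|w|\le C\Lambda\xi\,\varpi$, where $\varpi$ is the probability density proportional to $(1+T|z|/\Lambda)^{-2}$.

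Since $s'\le\Lambda/T$, we have $\varpi\le8\,\varpi\star N_{s'}$. It follows that $\|F'\star w\|_p\le C\Lambda\xi\|f_X\|_p$. Adding the three bounds gives
$$\|f_X-f_0\|_p\le C\Lambda\xi\,(1+\|f_X-f_0\|_p).$$
The left side is finite and $\Lambda\xi\to0$, so it is $O(\Lambda\xi)$. ∎

With $b=b_*$ and $\lambda<1$, every density (1) satisfies (13) for all $\eta$. To see this, note that $ce^{-3|x|}\le b_*(x)\le Ce^{-|x|}$. In any fixed derivative of $b_*$, the terms with $2^i\ge|x|/8$ contribute $O\{b_*(x)\}$. The remaining terms contribute at most a polynomial times $e^{-4|x|}$. Hence every derivative of $f_0$ is $O(f_0)$, which gives (13).

For Normal errors there are therefore densities at which the prior of Theorem 5 converges faster than every power of $1/\log n$, while the conjugate location-scale prior has unbounded $L_2$ error.

## 8 Discussion

Under Normal errors, the conjugate location-scale mixture can mistake a smooth density for a finite mixture of narrow components. The proof of Theorem 1 uses the prior only through Theorem 4. Any procedure that recovers finite Normal mixtures as well as in that theorem is therefore inconsistent in the same way.

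The results have several limits.

- They are asymptotic, and they do not say at what sample sizes the effect becomes visible.
- For a fixed true density, the failure is proved along long stretches of sample sizes, not at all large $n$.
- Errors with $\beta\le1$, such as Cauchy errors, are not covered by Theorem 1, and neither is the boundary case $\kappa=3$.
- Theorem 2 concerns one class of densities. It does not show that $\kappa>3$ is safe in general.
- Theorem 5 does not cover the conjugate prior on a common bandwidth.

## Appendix: Proof of Theorem 3

Let $\phi_n(t)=n^{-1}\sum_je^{itW_j}$, and put
$$Y_f^2=\frac1{2\tau}\int_{-\tau}^\tau|\phi_n-\phi_f\phi_\psi|^2 .$$
Then $E_fY_f\le n^{-1/2}\le\epsilon/4$, and changing one observation changes $Y_f$ by at most $2/n$. The bounded differences inequality (McDiarmid, 1989) gives $P_f(Y_f\ge E_fY_f+x)\le e^{-nx^2/2}$. Hence $P_f(Y_f\ge\epsilon/2)\le e^{-n\epsilon^2/32}$ for every density $f$.

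Define the test $\Phi=1\{Y_{f_0}\ge\epsilon/2\}$, so that $E_{f_0}\Phi\le e^{-n\epsilon^2/32}$. If $d_\tau(f,f_0)>\epsilon$, then $\Phi=0$ forces $Y_f>\epsilon/2$. For such $f$ we therefore have $E_f(1-\Phi)\le e^{-n\epsilon^2/32}$.

Let $\Delta=\sup_{f\in B}\|P_f-P_{f_0}\|_{TV}$. The statistic $(1-\Phi)\Pi(A\mid\mathbf W_{1:n})$ takes values in $[0,1]$. Compare its mean under $P_{f_0}$ with its mean under $P_f$, average over $f\in B$, and extend the integral to all $f$. This gives
$$E_{f_0}\{(1-\Phi)\Pi(A\mid\mathbf W_{1:n})\}\le\Delta+\frac1{\Pi(B)}\int E_f\{(1-\Phi)\Pi(A\mid\mathbf W_{1:n})\}\,d\Pi(f).$$
By Bayes' formula the integral equals $\int_AE_f(1-\Phi)\,d\Pi(f)$, which is at most
$$\Pi(A\cap\{d_\tau(f_X,f_0)\le\epsilon\})+e^{-n\epsilon^2/32}.$$
Adding $E_{f_0}\Phi$ completes the proof. ∎
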